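\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\tP}{\tilde{\mathbf P}}
\newcommand{\tE}{\tilde{\mathbf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Loss Asymptotics for Heterogeneous Threshold Models, from the Critical Window to Large Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that the loss of a portfolio of $n$ obligors exceeds $nx$. The losses given default are independent of each other and of the defaults. Their laws lie in a compact nonlattice family with a uniform exponential moment, and the exponential tilt is kept in a compact range. For thresholds beyond the $n^{-1/2}$ window around the mean loss given default, and for arbitrarily dependent defaults, we give a necessary and sufficient condition for the probability to factor into a Bahadur--Rao term and a generating function of the survivors. For conditionally independent defaults satisfying a regular variation condition, we obtain one formula that holds uniformly across this window and into the large deviation range. This extends the main theorem of Deng, Vidyashankar and Collamore, which concerns identical obligors and a fixed threshold, and corrects its constant. We verify the condition for Gaussian models with any number of factors and obligor-specific loadings, provided that the parameters are bounded, no small group of loadings is isolated, and the convex hull of the loadings stays away from the origin. The index is the inverse squared distance from the origin to that hull. For finitely many types we compute the prefactor explicitly. Whenever the factorization holds, we also prove a Gibbs principle in total variation for all $n$ default indicators jointly.
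\end{abstract}

\section{Introduction}
In a threshold model of credit risk, an obligor defaults when a combination of common factors and individual noise falls below a barrier. A very large loss can require two rare events at once: the factors must cause almost every obligor to default, and the losses given default must be unusually high. The second event fixes the exponential rate of decay. The first, which carries the dependence in the portfolio, is visible only in the prefactor. This paper computes that prefactor when the obligors differ in their loadings, barriers and loss distributions.

The basic example is the triangular array
\begin{equation}\label{eq:model}
X_i=\mathbf 1\{\ip{a_i}{Z}+b_i\epsilon_i\le v_i\},\qquad L_n=\sum_{i=1}^nU_iX_i,
\end{equation}
where $Z\in\R^{k_n}$ is the vector of factors, $b_i>0$, the $\epsilon_i$ are i.i.d.\ and independent of $Z$, and $U_i$ is the loss given default. Large deviations for such portfolios were studied by \citet{DDD}. \citet{LKSS} showed that the limiting loss often has a power tail at its upper endpoint, and related the index to the tails of the factor and the noise. \citet{GKS} obtained logarithmic asymptotics for Gaussian models with finitely many types, and \citet{CSV} obtained sharp estimates for thresholds that increase to the mean loss given default $\mu_U$.

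The closest work is \citet{DVC}, cited below as DVC. For identical obligors, generalized normal or regularly varying tails, and a fixed $x>\mu_U$, their Theorem~2.1 approximates $\bP(L_n\ge nx)$ by applying Laplace's method to a conditional Bahadur--Rao estimate. They name portfolios with several types as the next problem.

We improve on their theorem in three ways. First, we remove the assumptions on the dependence. Theorem~\ref{thm:factor} allows any joint law of the defaults and says exactly when their effect separates from the term of \citet{BR}.

Second, we let the threshold vary. Under a regular variation condition with index $c$, Theorem~\ref{thm:uniform} gives one formula for thresholds slightly below the mean, the window of width $n^{-1/2}$ around it, and moderate and large deviations. For i.i.d.\ losses and fixed $x>\mu_U$ it becomes
\begin{equation}\label{eq:intro}
\bP(L_n\ge nx)\sim\frac{\bP(\text{all $n$ obligors default})}{(1-e^{-\Lambda_U(\theta_x)})^{c}}\cdot\frac{e^{-n\Lambda_U^*(x)}}{\theta_x\sqrt{2\pi n\Lambda_U''(\theta_x)}},
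\end{equation}
where $\Lambda_U$ is the cumulant generating function of $U$, $\Lambda^*_U$ is its Legendre transform, and $\Lambda_U'(\theta_x)=x$. The constant differs from the one in DVC. Remark~\ref{rem:constant} shows by an exactly solvable example that theirs needs correction.

Third, we treat heterogeneous portfolios, in which the factors cannot be aggregated into one scalar. In Gaussian models satisfying (G1) and (G2) below, with no restriction on $k_n$, the regular variation condition holds with
\[
c=\operatorname{dist}\bigl(0,\operatorname{conv}\{a_i/b_i:i\le n\}\bigr)^{-2}
\]
(Theorem~\ref{thm:gauss}). For finitely many types whose loadings have a convex hull avoiding the origin, Proposition~\ref{prop:types} gives the full prefactor, including in degenerate configurations. It also has a heavy-tailed version. The same estimates give the conditional law of the entire default vector (Theorem~\ref{thm:gibbs}). In the setting of \eqref{eq:intro}, the number of survivors given a large loss is asymptotically negative binomial.

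Our method is to tilt once, by a parameter that does not depend on the factors, and to use an Abelian argument in place of a saddle point in the factor. Several ingredients have precedents. Formulas that join the central and large deviation ranges for i.i.d.\ sums are due to \citet{Hog}. A Gamma factor arising from a Bahadur--Rao estimate integrated against a power law appears in \citet{BDM}. Points of minimal norm govern the exponents in \citet{GKS} and the Gaussian tail expansions in \citet{HH}, and our $c$ is a capacity of the kind used for entropic repulsion by \citet{BDZ}. For one Gaussian type with zero barrier, the probability that all obligors default is an equicorrelated orthant probability, whose asymptotics are known; see \citet{AS} and \citet{PSZ}.

Section~\ref{sec:main} states the results, Section~\ref{sec:prelim} gives two preliminary estimates, and Section~\ref{sec:proofs} contains the main proofs. Section~\ref{sec:end} concludes. The preliminary estimates are proved in Appendix~\ref{app}.

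\section{Main Results}\label{sec:main}
\subsection{Model description and assumptions}
All objects may depend on $n$, and we often omit this index. We write $F_Y$ for the distribution function of $Y$, $\bar F_Y=1-F_Y$, and $\varphi,\Phi$ for the standard normal density and distribution function. A law is nonlattice if its characteristic function has modulus less than one away from zero. In \eqref{eq:model}, $F_\epsilon$ is always fixed, continuous and strictly increasing.

Let $X=(X_1,\dots,X_n)$ be a random vector in $\{0,1\}^n$ and let $Z$ be a random element. Let $U_1,\dots,U_n$ be independent of each other and of $(Z,X)$. Set $L_n=\sum_iU_iX_i$, and let $N_n=\sum_i(1-X_i)$ be the number of survivors. Our assumption on the losses is the following.
\begin{itemize}
\item[(L)] The laws of all the $U_i$ belong to a fixed weakly compact set $\mathcal U$ of nonlattice laws on $[0,\infty)$, and $\sup_{F\in\mathcal U}\int e^{\theta_\star u}F(du)<\infty$ for some $\theta_\star>0$.
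\end{itemize}
In the setting of DVC one takes for $\mathcal U$ the laws of $U^{(n)}$, $n$ large, together with their limit.

Put $\lambda_i(\theta)=\bE e^{\theta U_i}$, $\Lambda_i=\log\lambda_i$, $\mu_i=\bE U_i$, $\bar\Lambda_n=n^{-1}\sum_i\Lambda_i$ and $\bar\mu_n=\bar\Lambda_n'(0)$. Fix $\theta_1\in(0,\theta_\star)$. \emph{Throughout, thresholds $x=x_n$ satisfy $x\le\bar\Lambda_n'(\theta_1)$.} If $x>\bar\mu_n$, let $\theta$ solve $\bar\Lambda_n'(\theta)=x$; otherwise let $\theta=0$. Define
\[
I_n=\theta x-\bar\Lambda_n(\theta),\qquad \sigma^2=\bar\Lambda_n''(\theta),\qquad C_i=1-1/\lambda_i(\theta),
\]
and, when $\theta>0$,
\[
B_n=\frac{e^{-nI_n}}{\theta\sigma\sqrt{2\pi n}},\qquad \cE_n=\bE\prod_{i=1}^n\lambda_i(\theta)^{X_i-1},\qquad \frac{d\tP}{d\bP}=\frac{e^{\theta L_n}}{\bE e^{\theta L_n}}.
\]
Under $\tP$, the pair $(Z,X)$ has density $\cE_n^{-1}\prod_i\lambda_i(\theta)^{X_i-1}$ with respect to its original law. Given $(Z,X)$ the $U_i$ are independent, tilted by $\theta$ if $X_i=1$ and unchanged if $X_i=0$.

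\begin{thm}\label{thm:factor}
Assume {\rm(L)} and $\sqrt n(x-\bar\mu_n)\to\infty$. Put $V_n=\sum_i(1-X_i)\Lambda_i'(\theta)$. For any laws of the vectors $X$,
\begin{equation}\label{eq:general}
\bP(L_n\ge nx)=B_n\,\cE_n\Bigl(\tE\, e^{-V_n^2/(2n\sigma^2)}+o(1)\Bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:factor}
\bP(L_n\ge nx)\sim B_n\,\cE_n
\end{equation}
if and only if $N_n/\sqrt n\to0$ in $\tP$-probability. This is the case if $\log\cE_n=o(\theta\sqrt n)$, and in particular if $\log\bP(N_n=0)=o(\theta\sqrt n)$.
\end{thm}

\begin{rem}
The condition $\log\cE_n=o(\theta\sqrt n)$ cannot be relaxed to $O(\theta\sqrt n)$, as the example $N_n=\lceil\sqrt n\rceil$ shows. It does allow prefactors smaller than any power of $n$. For instance, identical obligors with a Gaussian factor and regularly varying noise of index $\alpha_\epsilon$ have $\bP(N_n=0)\ge\exp(-n^{2/\alpha_\epsilon+o(1)})$. Hence \eqref{eq:factor} holds for fixed $x$ when $\alpha_\epsilon>2$.
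\end{rem}

Next suppose that the $X_i$ are conditionally independent given $Z$, with survival probabilities $q_i=\bP(X_i=0\mid Z)$. Then $\cE_n=\bE\prod_i(1-C_iq_i)$. For weights $w=(w_1,\dots,w_n)$ set
\[
G_n^w(t)=\bP\Bigl(\frac1n\sum_{i=1}^nw_iq_i\le t\Bigr).
\]
Call a sequence $(w,t_n)$ \emph{admissible} if, for some $\delta>0$ and all large $n$, we have $\delta\le w_i\le1/\delta$ for all $i$ and $\delta/n\le t_n\le n^{-\delta}$. We say that (R) holds if the defaults are conditionally independent and there is a bounded sequence $c_n\ge0$ such that, for every admissible sequence,
\begin{itemize}
\item[(R1)] $G_n^w(st_n)/G_n^w(t_n)=s^{c_n}+o(1)$ for each $s>0$;
\item[(R2)] $\log G_n^w(t_n)=O(\log n)$;
\item[(R3)] conditionally on $\{n^{-1}\sum_iw_iq_i\le t_n\}$, $\max_iq_i\to0$ in probability.
\end{itemize}
By monotonicity, (R1) is locally uniform in $s$. We verify (R) in Propositions~\ref{prop:one} and~\ref{prop:types} and in Theorem~\ref{thm:gauss}.

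If $x>\bar\mu_n$, set $y=\theta\sigma\sqrt n$ and $w_i=C_i/\theta$. If $x\le\bar\mu_n$, set $y=\sqrt n(x-\bar\mu_n)/\sigma$ and $w_i=\mu_i$. With $y_+=\max(y,0)$, define
\[
\tau(y)=\frac{\sqrt{y^2+4}-y}{2},\qquad
\Psi_c(y)=\frac{e^{y_+^2/2}}{\tau(y)^c}\int_y^\infty(s-y)^c\varphi(s)\,ds .
\]

\begin{thm}\label{thm:uniform}
Assume {\rm(L)} and {\rm(R)}, and let $\delta>0$. Uniformly for $\bar\mu_n-n^{-\delta}\le x\le\bar\Lambda_n'(\theta_1)$,
\begin{equation}\label{eq:uniform}
\bP(L_n\ge nx)\sim e^{-nI_n}\,\Psi_{c_n}(y)\,G_n^w\Bigl(\frac{\sigma\tau(y)}{\sqrt n}\Bigr).
\end{equation}
If $\sqrt n(x-\bar\mu_n)\to\infty$, then \eqref{eq:factor} holds and
\begin{equation}\label{eq:gamma}
\cE_n\sim\Gamma(1+c_n)\,\bP\Bigl(\sum_iC_iq_i\le1\Bigr).
\end{equation}
If the $U_i$ are identically distributed and $\liminf(x-\bar\mu_n)>0$, then also $\cE_n\sim C_1^{-c_n}\bP(N_n=0)$.
\end{thm}

\medskip\noindent\textbf{Identical obligors.}
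In the model of DVC, $q_i=q=\bar F_\epsilon((v-\cZ_n)/b^{(n)})$, where $\cZ_n$ is the aggregated factor and $b^{(n)}\to b>0$. The losses have a common law $U^{(n)}\Rightarrow U$, with $n\sup_{[0,\theta_\star]}|\lambda_{U^{(n)}}-\lambda_U|\to0$. Fix $x=\Lambda_U'(\theta_x)$ with $0<\theta_x<\theta_1$. Put $C_x=1-1/\lambda_U(\theta_x)$ and $\psi_\infty=(\theta_x^2\Lambda_U''(\theta_x))^{-1/2}$, and define $u_n$ by $\bar F_\epsilon(u_n)=1/n$.

\begin{prop}\label{prop:one}
In this model, assume {\rm(L)}. In each of the following cases {\rm(R)} holds with $c_n=c$, and
\begin{equation}\label{eq:one}
\bP(L_n\ge nx)\sim\frac{\Gamma(1+c)}{C_x^{\,c}}\,F_{\cZ_n}(v-b^{(n)}u_n)\,\frac{\psi_\infty e^{-n\Lambda_U^*(x)}}{\sqrt{2\pi n}} .
\end{equation}
\begin{enumerate}
\item The densities of $\epsilon$ and $\cZ_n$ are proportional to $e^{-\xi_\epsilon|z|^\gamma}$ and $e^{-\xi_n|z|^\gamma}$, where $\gamma>0$ and $\xi_n\to\xi_\cZ>0$. Here $c=b^\gamma\xi_\cZ/\xi_\epsilon$.
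\item $\cZ_n$ converges in law to a variable that is unbounded below, and $F_{\cZ_n}(-sz)/F_{\cZ_n}(-z)\to s^{-\alpha_Z}$ for each $s>0$ as $n,z\to\infty$ jointly. Either $\bar F_\epsilon$ is regularly varying with index $-\alpha_\epsilon<0$ and $c=\alpha_Z/\alpha_\epsilon$, or $\epsilon$ is as in case 1 and $c=0$.
\item The law of $q$ does not depend on $n$, and $t\mapsto\bP(q\le t)$ is regularly varying at zero with index $c\ge0$.
\end{enumerate}
Conversely, suppose that the law of $q$ does not depend on $n$ and that $\sqrt n\,e^{n\Lambda_U^*(x)}\bP(L_n\ge nx)$ is regularly varying in $n$ with index $-c\le0$ for one such $x$. Then case 3 holds.
\end{prop}

\begin{rem}[The constant in DVC]\label{rem:constant}
Take $\epsilon\sim N(0,1)$, $\cZ_n\sim N(0,\frac12)$, $(b^{(n)})^2=\frac12$ and $v=0$. Then $q$ is uniform on $(0,1)$, so $\cE_n=\int_0^1(1-C_1t)^ndt\sim1/(nC_x)$. Theorem~\ref{thm:factor} gives
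\[
n^{3/2}e^{n\Lambda_U^*(x)}\bP(L_n\ge nx)\to\frac{\psi_\infty}{\sqrt{2\pi}\,C_x}.
\]
Theorem~2.1 and Proposition~2.1 of DVC give $\psi_\infty/(eC_x)$, since in their notation $K_2=\frac12$ and $e^{-\Delta_2}=2/(eC_x)$. The cause is that the rescaled integrand in Laplace's method converges to $\exp(-cs-e^{-s})$, which is not Gaussian. Its integral is $\Gamma(c)$, and a quadratic approximation replaces this by Stirling's expression $\sqrt{2\pi}\,c^{c-1/2}e^{-c}$. The ratio of the two exceeds one for every $c>0$ and is unbounded as $c\downarrow0$. The order of magnitude in $n$ is unaffected in case 1.
\end{rem}

\begin{rem}[Factors bounded below]
The endpoint regime of DVC is also a case of Theorem~\ref{thm:uniform}. Suppose that the parameters do not depend on $n$, that $\kappa=\operatorname{ess\,inf}\cZ$ is finite, and that $F_\epsilon$ has a positive derivative at $(v-\kappa)/b$. Put $p_\kappa=F_\epsilon((v-\kappa)/b)$. The law of $L_n$ is unchanged if each $U_i$ is multiplied by an independent Bernoulli$(p_\kappa)$ variable and $q$ is replaced by $q'=1-(1-q)/p_\kappa$. The new losses satisfy (L), and $q'$ is asymptotically proportional to $\cZ-\kappa$ near the endpoint. If $F_\cZ(\kappa+z)$ is regularly varying at zero with index $c$, then $q'$ satisfies (R) as in case 3. For fixed $x>p_\kappa\mu_U$ the prefactor is therefore regularly varying with index $-\frac12-c$. The order $n^{-3/2}$ found by DVC is the case $c=1$.
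\end{rem}

\medskip\noindent\textbf{Heterogeneous obligors.}
In \eqref{eq:model}, put $W=-Z$, $\ell_i=a_i/b_i$ and $\beta_i=v_i/b_i$, so that $q_i=\bar F_\epsilon(\ip{\ell_i}{W}+\beta_i)$. Let $d_n$ be the Euclidean distance from the origin to the convex hull of $\ell_1,\dots,\ell_n$. Consider the following conditions.
\begin{itemize}
\item[(G1)] For a constant $A$, we have $|\ell_i|\le A$, $|\beta_i|\le A$ and $d_n\ge1/A$.
\item[(G2)] For each $\eta>0$, $\ \min_i\#\{j:|\ell_j-\ell_i|\le\eta\}=n^{1-o(1)}$.
\end{itemize}
The bound on $d_n$ holds if every obligor has a loading of at least $1/A$ on one market factor. Condition (G2) holds for $n^{o(1)}$ sectors of equal size, each with its own loading vector. It also holds almost surely for loadings sampled independently from a fixed compactly supported law, by a finite covering and the law of large numbers.

\begin{thm}\label{thm:gauss}
Let $\epsilon$ and $Z\in\R^{k_n}$ be standard normal, with $k_n$ arbitrary.
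\begin{enumerate}
\item Under {\rm(G1)}, $\log\bP(N_n=0)=O(\log n)$. Thus, under {\rm(L)}, \eqref{eq:factor} holds whenever $\sqrt n(x-\bar\mu_n)/\log n\to\infty$.
\item Under {\rm(G1)} and {\rm(G2)}, condition {\rm(R)} holds with $c_n=d_n^{-2}$, and $G_n^w(t_n)=t_n^{c_n+o(1)}$ for every admissible sequence.
\end{enumerate}
\end{thm}

We now make $\cE_n$ explicit for a fixed number of factors and $m$ types. Type $j$ has $n_j$ obligors, where $n_j/n\to\varrho_j>0$. Its parameters $\ell_j,\beta_j,\lambda_j$, now indexed by type, do not depend on $n$. Fix $x=\sum_j\varrho_j\Lambda_j'(\theta_x)$ with $0<\theta_x<\theta_1$, and put $\chi_j=\varrho_j(1-1/\lambda_j(\theta_x))$.

Suppose that the point $\ell^*$ of $\operatorname{conv}\{\ell_j\}$ nearest the origin is not zero. Put $z^*=\ell^*/|\ell^*|^2$ and $J=\{j:\ip{\ell_j}{z^*}=1\}$. The linear program
\begin{equation}\label{eq:LP}
\text{minimize }\ip{z^*}{z}\quad\text{subject to}\quad\ip{\ell_j}{z}+\beta_j\ge0\quad(j\in J)
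\end{equation}
has a minimizer, as we show below. Let $J_+\subset J$ index the constraints that are tight at every minimizer. Let $\mathbb H$ be the span of $\{\ell_j:j\in J_+\}$ and $r=\dim\mathbb H$. All minimizers have the same projection $z^\circ$ on $\mathbb H$. Write $W^\perp$ for the projection of $W$ on $\mathbb H^\perp$.

\begin{prop}\label{prop:types}
In this model, assume {\rm(L)}. In both cases below {\rm(R)} holds and $\bP(L_n\ge nx)\sim B_n\cE_n$.
\begin{enumerate}
\item Let $\epsilon$ and $Z$ be standard normal and $\ell^*\ne0$. Then, with $c=|\ell^*|^{-2}$,
\[
\cE_n\sim p\,\mathcal I\,e^{-|z^\circ|^2/2}\;n^{-c}\,(4\pi\log n)^{(c-r)/2}\,e^{-\ip{z^*}{z^\circ}\sqrt{2\log n}},
\]
where the following constants are positive and finite:
\begin{align*}
p&=\bP\bigl(\ip{\ell_j}{z^\circ+W^\perp}+\beta_j>0\text{ for all }j\in J\setminus J_+\bigr),\\
\mathcal I&=\int_{\mathbb H}\exp\Bigl\{-\ip{z^*}{h}-\sum_{j\in J_+}\chi_je^{-\ip{\ell_j}{h}}\Bigr\}dh .
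\end{align*}
If $(\ell_j)_{j\in J_+}$ has an invertible Gram matrix $\Sigma$ and $\nu=\Sigma^{-1}\mathbf 1$, then $\mathcal I=(\det\Sigma)^{-1/2}\prod_{j\in J_+}\Gamma(\nu_j)\chi_j^{-\nu_j}$.
\item Let $\bar F_\epsilon$ be regularly varying with index $-\alpha_\epsilon<0$. Suppose that, given $|W|>u$, the vector $W/u$ converges in law to $R\Theta$ as $u\to\infty$. Here $\bP(R>s)=s^{-\alpha_Z}$ for $s\ge1$, and $\Theta$ is an independent unit vector with $\bP(\min_j\ip{\ell_j}{\Theta}>0)>0$. Then, with $c=\alpha_Z/\alpha_\epsilon$,
\[
\cE_n\sim\Gamma(1+c)\,\bP(|W|>u_n)\;\bE\Bigl[\Bigl(\sum_j\chi_j\ip{\ell_j}{\Theta}_+^{-\alpha_\epsilon}\Bigr)^{-c}\Bigr],
\]
where $0^{-\alpha_\epsilon}=\infty$ and $\infty^{-c}=0$.
\end{enumerate}
\end{prop}

\subsection{Gibbs conditioning for the whole portfolio}
For i.i.d.\ summands, conditional limit theorems for growing blocks are well developed; see \citet{DZ} and \citet{AG}. DVC consider blocks of $o(n)$ obligors. When the factor is unbounded below, their limit law has no survivors. The next result includes all $n$ indicators and the factor.

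\begin{thm}\label{thm:gibbs}
Assume {\rm(L)}, $\sqrt n(x-\bar\mu_n)\to\infty$ and \eqref{eq:factor}.
\begin{enumerate}
\item Let $\mathcal A_n\subset\{1,\dots,n\}$ have size $o(n)$. The total variation distance between the laws of $(Z,X_1,\dots,X_n,(U_i)_{i\in\mathcal A_n})$ under $\bP(\,\cdot\mid L_n\ge nx)$ and under $\tP$ tends to zero.
\item Assume also {\rm(R)} with $c_n\to c$. Given $L_n\ge nx$, the sum $\sum_iC_iq_i$ converges in law to the Gamma distribution with shape $c$ and scale one, read as the point mass at zero if $c=0$.
\item If moreover the $U_i$ are identically distributed and $\lambda_1(\theta)\to\lambda>1$, then for $k=0,1,\dots$,
\[
\bP(N_n=k\mid L_n\ge nx)\to\binom{c+k-1}{k}(1-1/\lambda)^c\lambda^{-k}.
\]
\end{enumerate}
\end{thm}

\section{Preliminary results}\label{sec:prelim}
Below, $K$ is a finite constant that may change between occurrences. Let $\mathcal U'$ consist of the exponential tilts of laws in $\mathcal U$ by parameters in $[0,\theta_1]$. By (L) and uniform integrability, the tilted law and its moments are continuous functions on $\mathcal U\times[0,\theta_1]$. Hence $\mathcal U'$ is a compact set of nonlattice laws. On $\mathcal U'$ each moment is bounded, and the mean and variance are bounded away from zero. The characteristic functions satisfy
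\begin{equation}\label{eq:cf}
\sup_{F\in\mathcal U'}\ \sup_{t_1\le|t|\le t_2}|\hat F(t)|<1\qquad(0<t_1<t_2<\infty).
\end{equation}
In particular, uniformly in $i$, $n$ and $x$,
\begin{equation}\label{eq:orders}
\sigma\asymp1,\quad\Lambda_i'(\theta)\asymp1,\quad\Lambda_i(\theta)\asymp C_i\asymp(x-\bar\mu_n)_+\asymp\theta,\quad C_i=\mu_i\theta+O(\theta^2).
\end{equation}

The first lemma is the classical estimate behind the Bahadur--Rao theorem, with the uniformity that we need.

\begin{lem}\label{lem:local}
Assume {\rm(L)}. There are $K$ and $\varepsilon_k\to0$ with the following property. If $S$ is a sum of $k$ independent variables with laws in $\mathcal U'$ and $s_k^2=\operatorname{Var}S$, then for all $a\in\R$ and $0<\theta\le\theta_1$,
\[
\Bigl|\theta s_k\,\bE\bigl[e^{-\theta(S-a)};S\ge a\bigr]-\varphi\Bigl(\frac{a-\bE S}{s_k}\Bigr)\Bigr|\le\varepsilon_k+\frac{K}{\theta\sqrt k}.
\]
\end{lem}

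The second is a version of Karamata's Abelian theorem for arrays. Let $\omega_c$ be the measure on $[0,\infty)$ with $\omega_c[0,s]=s^c$ for $s>0$.

\begin{lem}\label{lem:abel}
Assume {\rm(R)} with $c_n\to c$. Let $(w,t_n)$ be admissible, and put $g_i=w_i/(nt_n)$, $T=\sum_ig_iq_i$ and $G=G_n^w(t_n)=\bP(T\le1)$.
\begin{enumerate}
\item[(i)] For each $\varepsilon>0$, $\ \lim_{M\to\infty}\limsup_nG^{-1}\bE[e^{-\varepsilon T};T>M]=0$.
\item[(ii)] If $f$ is continuous and $|f(s)|\le Ke^{-\varepsilon s}$, then $G^{-1}\bE f(T)\to\int f\,d\omega_c$.
\item[(iii)] If all $g_i\le1$, then $\Pi=\prod_i(1-g_iq_i)$ satisfies $\Pi\le e^{-T}$ and $\bE[e^{-T}-\Pi]=o(G)$. Hence $\bE\Pi\sim\Gamma(1+c)G$.
\end{enumerate}
\end{lem}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:factor}}
Put $R_n=\theta\sigma\sqrt{2\pi n}\,e^{-\theta(L_n-nx)}\mathbf 1\{L_n\ge nx\}$. Since $\bE e^{\theta L_n}=e^{n\bar\Lambda_n(\theta)}\cE_n$, every event $E$ satisfies
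\begin{equation}\label{eq:change}
\bP(E,\,L_n\ge nx)=B_n\,\cE_n\,\tE[R_n;E].
\end{equation}
We claim that, uniformly over the values of $X$,
\begin{equation}\label{eq:pointwise}
\tE[R_n\mid X]=e^{-V_n^2/(2n\sigma^2)}+o(1).
\end{equation}
Under $\tP(\,\cdot\mid X)$, the loss $L_n$ is a sum of $n-N_n$ independent variables with laws in $\mathcal U'$. Its mean is $nx-V_n$ and its variance is $s^2=n\sigma^2-O(N_n)$. By \eqref{eq:orders}, $V_n\asymp N_n$ and $\theta\sqrt n\to\infty$.

If $N_n\le n/2$, then $s\asymp\sqrt n$, and Lemma~\ref{lem:local} gives
\[
\tE[R_n\mid X]=\frac{\sigma\sqrt n}{s}\,e^{-V_n^2/(2s^2)}+o(1).
\]
For $N_n\le n^{2/3}$ we have $s^2/(n\sigma^2)\to1$ uniformly, which gives \eqref{eq:pointwise}. For $n^{2/3}<N_n\le n/2$, both sides of \eqref{eq:pointwise} tend to zero uniformly. If $N_n>n/2$, Chebyshev's inequality gives $\tE[R_n\mid X]\le K\sqrt n\,s^2/V_n^2\le K/\sqrt n$, and again both sides tend to zero. This proves \eqref{eq:pointwise}, and \eqref{eq:general} follows from \eqref{eq:change}.

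Since $V_n\asymp N_n$, the expectation in \eqref{eq:general} tends to one exactly when $N_n/\sqrt n\to0$ in $\tP$-probability. Finally, $\Lambda_i(\theta)\ge\theta/K$ gives
\[
\tP(N_n>\varepsilon\sqrt n)\le\cE_n^{-1}e^{-\varepsilon\theta\sqrt n/K}.
\]
Together with $\bP(N_n=0)\le\cE_n\le1$, this proves the two sufficient conditions.\qed

\subsection{Proof of Theorem \ref{thm:uniform} and Proposition \ref{prop:one}}
\begin{proof}[Proof of Theorem \ref{thm:uniform}]
It suffices to treat an arbitrary sequence of thresholds in the stated range. Passing to subsequences, we may assume that $c_n\to c$ and $y\to y_0\in[-\infty,\infty]$.

\medskip\noindent\textbf{Case $y_0=\infty$.}
The sequence $(w,t_n)$ with $t_n=1/(n\theta)$ is admissible, and in Lemma~\ref{lem:abel} it gives $g_i=C_i$. Part (iii) of the lemma is then \eqref{eq:gamma}. Under $\tP$, the factor $Z$ has density $\Pi/\cE_n$, and
\[
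\tP(X_i=0\mid Z)=\frac{q_i}{q_i+\lambda_i(\theta)(1-q_i)}\le q_i .
\]
Since $\sum_iq_i\le KT/\theta$, part (ii) gives
\[
\tE N_n\le\frac{K\,\bE[Te^{-T}]}{\theta\,\cE_n}=O(1/\theta)=o(\sqrt n).
\]
Thus \eqref{eq:factor} holds by Theorem~\ref{thm:factor}. As $y\to\infty$ we have $\tau(y)\sim1/y$ and
\[
\int_y^\infty(s-y)^{c_n}\varphi(s)\,ds=\frac{\varphi(y)}{y^{c_n+1}}\int_0^\infty s^{c_n}e^{-s-s^2/(2y^2)}ds .
\]
Hence $\Psi_{c_n}(y)\sim\Gamma(1+c)/(y\sqrt{2\pi})$ and $\sigma\tau(y)/\sqrt n\sim t_n$. By (R1), the right side of \eqref{eq:uniform} is equivalent to $B_n\cE_n$.

\medskip
In the two remaining cases $\theta=O(n^{-1/2})$. Taylor's formula gives $nI_n=y_+^2/2+o(1)$ and $y':=\sqrt n(x-\bar\mu_n)/\sigma=y+o(1)$, with $y'=y$ if $y\le0$. Put $t_n=\sigma\tau(y)/\sqrt n$. Since $\tau(y)$ is bounded below and $\tau(y)\le|y|+1$, the sequence $(w,t_n)$ is admissible. Also $w_i/\mu_i\to1$ uniformly, so by (R1) we may replace $w_i$ by $\mu_i$. Take $T$ and $G$ as in Lemma~\ref{lem:abel} for these weights, and put $\Delta=L_n-\bE[L_n\mid Z]$. Because $\bE[L_n\mid Z]=n\bar\mu_n-nt_nT$,
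\begin{equation}\label{eq:cond}
\bP(L_n\ge nx\mid Z)=\bP\Bigl(\frac{\Delta}{\sigma\sqrt n}\ge y'+\tau(y)T\Bigm|Z\Bigr)\le Ke^{-\sigma(y'+\tau(y)T)}.
\end{equation}
For the inequality, note that by (L) each centered summand has conditional moment generating function at most $1+Ks^2$ at $s\in[0,\theta_1]$. Thus $\bE[e^{\Delta/\sqrt n}\mid Z]\le K$ for large $n$.

\medskip\noindent\textbf{Case $y_0\in\R$.}
We have $\operatorname{Var}(U_iX_i\mid Z)=\operatorname{Var}U_i+O(q_i)$. On $\{T\le M\}$ the conditional variance of $\Delta$ is therefore $n\sigma^2(1+o(1))$, uniformly. By the Berry--Esseen theorem, the probability in \eqref{eq:cond} equals $\bar\Phi(y_0+\tau(y_0)T)+o(1)$ uniformly on this event. On $\{T>M\}$ we use the bound in \eqref{eq:cond} and Lemma~\ref{lem:abel}(i). Part (ii) and Fubini's theorem then give
\[
\frac{\bP(L_n\ge nx)}{G}\to\int\bar\Phi(y_0+\tau(y_0)s)\,\omega_c(ds)=\tau(y_0)^{-c}\int_{y_0}^\infty(s-y_0)^c\varphi(s)\,ds .
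\]
This is \eqref{eq:uniform}.

\medskip\noindent\textbf{Case $y_0=-\infty$.}
Here $\tau(y)\ge-y$, $\tau(y)\sim-y$ and $\Psi_{c_n}(y)\to1$. On $\{T\le1-\varepsilon\}$ the probability in \eqref{eq:cond} tends to one uniformly, by Chebyshev's inequality. On $\{T>1+\varepsilon\}$ it is at most $Ke^{-\sigma\tau(y)(T-1)}=o(1)e^{-T}$. By (R1) and Lemma~\ref{lem:abel}(ii), all limit points of $\bP(L_n\ge nx)/G$ lie in $[(1-\varepsilon)^c,(1+\varepsilon)^c]$. Letting $\varepsilon\downarrow0$ proves \eqref{eq:uniform}.

\medskip
Finally, let $g=g_n\le1$ be bounded away from zero. Lemma~\ref{lem:abel}(iii), with unit weights and $t_n=1/(ng)$, and (R1) give
\begin{equation}\label{eq:pgf}
\bE\prod_i(1-gq_i)\sim\Gamma(1+c)\,g^{-c}\,\bP\Bigl(\sum_iq_i\le1\Bigr).
\end{equation}
Comparing $g=C_1$ with $g=1$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Let $u(t)=\bar F_\epsilon^{-1}(t)$ and $H_n(t)=\bP(q\le t)=F_{\cZ_n}(v-b^{(n)}u(t))$. Then $G_n^w(t)=H_n(t/\bar w)$, where $\bar w$ is the average weight, and (R3) is immediate. In all three cases $\liminf_nH_n(t)>0$ for each $t\in(0,1)$. It is therefore enough to show that
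\begin{equation}\label{eq:H}
H_n(st)/H_n(t)\to s^c\qquad\text{as }n\to\infty\text{ and }t\downarrow0\text{ jointly}.
\end{equation}
Indeed, \eqref{eq:H} gives (R1), and $O(\log n)$ applications of it with $s=\frac12$ give (R2).

In case 1, $f_\epsilon(u)/\bar F_\epsilon(u)\sim\gamma\xi_\epsilon u^{\gamma-1}$. By scaling, the corresponding relation for $\cZ_n$ holds uniformly in $n$. Therefore
\[
\frac{tH_n'(t)}{H_n(t)}=b^{(n)}\,\frac{f_{\cZ_n}}{F_{\cZ_n}}\bigl(v-b^{(n)}u(t)\bigr)\,\frac{\bar F_\epsilon}{f_\epsilon}(u(t))\to\frac{b^\gamma\xi_\cZ}{\xi_\epsilon},
\]
and integration gives \eqref{eq:H}. In case 2, $u(t)\to\infty$, and $u(st)/u(t)$ tends to $s^{-1/\alpha_\epsilon}$ or to $1$ respectively. The assumed convergence for $F_{\cZ_n}$ is locally uniform in $s$ by monotonicity, so \eqref{eq:H} follows. In case 3, \eqref{eq:H} is the hypothesis.

We have $\theta\to\theta_x$ and $\sigma^2\to\Lambda_U''(\theta_x)$. Also $|I_n-\Lambda_U^*(x)|\le\sup_{[0,\theta_\star]}|\Lambda_{U^{(n)}}-\Lambda_U|=o(1/n)$. Hence $B_n\sim\psi_\infty e^{-n\Lambda^*_U(x)}/\sqrt{2\pi n}$, and \eqref{eq:one} follows from \eqref{eq:factor} and \eqref{eq:pgf}.

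For the converse, \eqref{eq:general} shows that $\cE_n$ is bounded below by a power of $n$. Thus \eqref{eq:factor} holds, and $\cE_n=\bE(1-C_1q)^n$ is regularly varying with index $-c$. Put $\zeta=-\log(1-C_xq)$ and $\mathcal L(s)=\bE e^{-s\zeta}$. Since $C_1\to C_x\in(0,1)$, for each $\varepsilon>0$ and large $n$ we have
\[
\mathcal L((1+\varepsilon)n)\le\cE_n\le\mathcal L((1-\varepsilon)n).
\]
As $\mathcal L$ is monotone, it follows that $\mathcal L(s)\sim\cE_{\lfloor s\rfloor}$, so $\mathcal L$ is regularly varying at infinity with index $-c$. By Karamata's Tauberian theorem \citep[Section XIII.5]{Fel}, $\bP(\zeta\le t)$ is regularly varying at zero with index $c$. The same is then true of $\bP(q\le t)=\bP(\zeta\le-\log(1-C_xt))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}
Let $\ell^*$ be the point of $\operatorname{conv}\{\ell_i\}$ nearest the origin. Put $c_n=d_n^{-2}\in[A^{-2},A^2]$ and $z^*=c_n\ell^*$, and define the seminorm $\|z\|=\max_i|\ip{\ell_i}{z}|$. Since $\ip{\ell_i-\ell^*}{\ell^*}\ge0$ and $\ell^*$ is a convex combination of the $\ell_i$,
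\begin{equation}\label{eq:zstar}
|z^*|^2=c_n,\qquad1\le\ip{\ell_i}{z^*}\le A^2,\qquad c_n\min_i\ip{\ell_i}{z}\le\ip{z^*}{z}\le c_n\|z\|.
\end{equation}
We use the shift formula
\begin{equation}\label{eq:shift}
\bP(W\in E+z)=e^{-|z|^2/2}\,\bE\bigl[e^{-\ip{z}{W}};W\in E\bigr].
\end{equation}
If $E=-E$, its right side is at least $e^{-|z|^2/2}\bP(W\in E)$.

For part 1, let $u=\sqrt{2\log n}$. A union bound gives $\bP(\|W\|\le2Au)\to1$. By \eqref{eq:shift}, the event $\|W-(2A+2)uz^*\|\le2Au$ has probability at least $n^{-K}$. On this event $\sum_iq_i\le n\bar\Phi(2u-A)\to0$, so all obligors default with conditional probability tending to one. This proves part 1.

For part 2, fix an admissible sequence $(w,t)$, $t=t_n$. Passing to subsequences, assume $c_n\to c$. Put $u=\sqrt{2\log(1/t)}$, so that $u^2\asymp\log n$. Write $G=G_n^w$ and
\[
D(z)=\frac1n\sum_iw_i\bar\Phi(\ip{\ell_i}{z}+\beta_i),\qquad\text{so that}\quad G(t)=\bP(D(W)\le t).
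\]
We first show that on $\{D(W)\le t\}$ the vector $W$ is close to $uz^*$ in the seminorm. We then compare nearby levels by a small shift along $z^*$.

\medskip\noindent\emph{Step 1: size of $\|W\|$.}
Fix $\zeta>0$, and take a maximal subset of $\{\ell_i\}$ whose points are more than $2\zeta$ apart. The balls of radius $\zeta$ about these points are disjoint, so by (G2) there are $n^{o(1)}$ points. Every $\ell_i$ is within $2\zeta$ of one of them. The standard bound for Gaussian maxima gives
\[
\bE\|W\|\le A\sqrt{2\log(2n^{o(1)})}+2\zeta\sqrt{2\log(2n)}.
\]
Since $\zeta$ is arbitrary, $\bE\|W\|=o(u)$. The seminorm is $A$-Lipschitz, so Gaussian concentration gives, for each $\eta>0$ and large $n$,
\begin{equation}\label{eq:conc}
\bP(\|W\|>\eta u)\le e^{-\eta^2u^2/(3A^2)}.
\end{equation}

\noindent\emph{Step 2: lower bound.}
If $\|W-(1+2\eta)uz^*\|\le\eta u$, then $D(W)\le K\bar\Phi((1+\eta)u-A)\le t$ for large $n$. By \eqref{eq:shift} and \eqref{eq:conc}, $G(t)\ge\frac12t^{(1+2\eta)^2c_n}$. Hence $G(t)\ge t^{c+o(1)}$, which proves (R2).

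\medskip\noindent\emph{Step 3: localization.}
Fix $\varepsilon\in(0,\frac12)$. Let $\Omega$ be the event that $|\ip{\ell_i-\ell_j}{W}|\le\varepsilon u$ for all pairs with $|\ell_i-\ell_j|\le\zeta$. For a small enough fixed $\zeta$ and large $n$,
\[
\bP(\Omega^c)\le2n^2e^{-\varepsilon^2u^2/(2\zeta^2)}\le t^{c+1}.
\]
On $\Omega\cap\{D(W)\le t\}$, keep only those terms of $D$ whose loading is within $\zeta$ of a given $\ell_i$. By (G2),
\[
\bar\Phi(\ip{\ell_i}{W}+\varepsilon u+A)\le t\,n^{o(1)}=t^{1-o(1)}
\]
uniformly in $i$. Hence $\min_i\ip{\ell_i}{W}\ge(1-2\varepsilon)u$ for large $n$, and \eqref{eq:zstar} gives
\begin{equation}\label{eq:half}
\ip{z^*}{W-uz^*}\ge-2\varepsilon c_nu .
\end{equation}
The event \eqref{eq:half} has probability at most $t^{(1-2\varepsilon)^2c_n}$. With Step 2, this proves $G(t)=t^{c+o(1)}$. Moreover, \eqref{eq:half} and \eqref{eq:shift} with $z=uz^*$ give
\[
\bP\bigl(D(W)\le t,\ \|W-uz^*\|>\eta u\bigr)\le t^{c+1}+t^{c_n}e^{2\varepsilon c_nu^2}\,\bP(\|W\|>\eta u).
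\]
Given $\eta$, choose $\varepsilon<\eta^2/(6A^4)$. By \eqref{eq:conc} and Step 2, the right side is $o(G(t))$. There is therefore a sequence $\eta_n\to0$ such that
\[
\mathcal S_n=\{z:D(z)\le t,\ \|z-uz^*\|\le\eta_nu\}\quad\text{satisfies}\quad\bP(W\in\mathcal S_n)\sim G(t).
\]
On $\{W\in\mathcal S_n\}$ we have $\max_iq_i\le\bar\Phi((1-\eta_n)u-A)\to0$. This proves (R3).

\medskip\noindent\emph{Step 4: a small shift.}
Fix $h\in\R$ and put $p_i=\ip{\ell_i}{z^*}\in[1,A^2]$. Uniformly in $i$ and $z\in\mathcal S_n$, we have $r_i:=\ip{\ell_i}{z}+\beta_i=u(p_i+o(1))$. Since $\varphi(s)/\bar\Phi(s)\sim s$ as $s\to\infty$,
\[
\bar\Phi(r_i+hp_i/u)=\bar\Phi(r_i)\,e^{-hp_i^2+o(1)},
\]
with the same uniformity. For any $\varepsilon\in(0,1)$, the indices with $p_i>1+\varepsilon$ contribute $o(t)$ to $D(z+hz^*/u)$. For the other indices $|p_i^2-1|\le3\varepsilon$. It follows that
\[
\sup_{z\in\mathcal S_n}D(z+hz^*/u)\le(e^{-h}+o(1))\,t .
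\]
Thus, if $s>e^{-h}$, then $\mathcal S_n+hz^*/u\subset\{D\le st\}$ for large $n$. By \eqref{eq:zstar}, $\ip{z^*}{z}/u\to c$ uniformly on $\mathcal S_n$. Now \eqref{eq:shift} gives
\[
G(st)\ge\bP(W\in\mathcal S_n+hz^*/u)\sim e^{-hc}\,G(t).
\]
Letting $e^{-h}\uparrow s$, we obtain $\liminf G(st)/G(t)\ge s^c$ for every $s>0$ and every admissible sequence. The same bound, applied to the admissible sequence $(w,st)$ and the number $1/s$, gives the reverse inequality. This proves (R1).\qed

\subsection{Proof of Proposition \ref{prop:types}}
Here $\theta\to\theta_x$, so $n_jC_j/n\to\chi_j$.

\medskip\noindent\textbf{Gaussian case.}
Conditions (G1) and (G2) hold, so Theorem~\ref{thm:gauss} gives (R) and \eqref{eq:factor}. It remains to evaluate $\cE_n=\bE\prod_j(1-C_jq_j)^{n_j}$.

Large multiples of $z^*$ are feasible for \eqref{eq:LP}. The dual constraints are $z^*=\sum_{j\in J}\nu_j\ell_j$ with $\nu\ge0$. They are feasible, because $\ip{\ell^*}{z^*}=1$ forces any convex representation of $\ell^*$ to use only indices in $J$. The theorem of \citet{GT} states that a linear program with feasible primal and dual has a strictly complementary optimal pair. So there is an optimal pair $(\hat z,\nu)$ such that, for each $j\in J$, exactly one of $\nu_j$ and $\ip{\ell_j}{\hat z}+\beta_j$ is positive. By complementary slackness, $J_+=\{j:\nu_j>0\}$. In particular $z^*\in\mathbb H$.

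For $j\in J$ put $Y_j=\ip{\ell_j}{z^\circ+W^\perp}+\beta_j$. If $j\in J_+$, then $Y_j=0$. For $j\in J\setminus J_+$, the $Y_j$ are affine functions of $W^\perp$ that are all positive at $W^\perp=\hat z-z^\circ$. Hence they are almost surely nonzero, and $p>0$.

Let $u=u_n$ and write $W=uz^*+z^\circ+h/u+W^\perp$ with $h\in\mathbb H$. The vector $h$ is independent of $W^\perp$, and its density is
\[
Q_n\exp\Bigl\{-\ip{z^*}{h}-\frac{\ip{z^\circ}{h}}u-\frac{|h|^2}{2u^2}\Bigr\},\qquad Q_n=(2\pi u^2)^{-r/2}e^{-|uz^*+z^\circ|^2/2}.
\]
Fix $h$ and $W^\perp$, and put $s_j=\ip{\ell_j}{h}$. If $j\in J_+$, then $nq_j=n\bar\Phi(u+s_j/u)\to e^{-s_j}$. If $j\in J\setminus J_+$, then $nq_j$ tends to $0$ when $Y_j>0$ and to $\infty$ when $Y_j<0$. If $j\notin J$, then $nq_j\to0$. Thus $\cE_n/Q_n\to p\,\mathcal I$, provided that we can pass to the limit under the integral.

If $s_j<-u^2$ for some $j\in J_+$, then $q_j\ge\frac12$. This region contributes at most $e^{-n/K}=o(Q_n)$ to $\cE_n$. For $-u^2\le s\le0$, the inequality $\varphi(z)/\bar\Phi(z)\ge z$ gives
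\[
\log\bigl(n\bar\Phi(u+s/u)\bigr)\ge\int_{u+s/u}^uz\,dz\ge|s|/2 .
\]
Also $\sum_{J_+}\nu_j|s_j|$ is a norm on $\mathbb H$, so $|\ip{z^\circ}{h}|/u\le\frac12\sum_{J_+}\nu_j|s_j|$ for large $n$. Outside the discarded region, the integrand for $\cE_n/Q_n$ is therefore at most
\[
\prod_{j\in J_+}\exp\Bigl\{-\nu_js_j+\tfrac12\nu_j|s_j|-K^{-1}e^{|s_j|/2}\mathbf 1\{s_j<0\}\Bigr\}\le K'\exp\Bigl\{-\tfrac12\sum_{j\in J_+}\nu_j|s_j|\Bigr\}.
\]
This is integrable on $\mathbb H$. Dominated convergence applies, and it also shows that $\mathcal I<\infty$. The stated formula follows from $e^{-u^2/2}\sim\sqrt{2\pi}\,u/n$ and $u=\sqrt{2\log n}+o(1)$. If $\Sigma$ is invertible, then $\Sigma\nu=\mathbf 1$, and the substitution $h\mapsto(s_j)_{j\in J_+}$ gives the product formula for $\mathcal I$.

\medskip\noindent\textbf{Regularly varying case.}
Let $(w,t_n)$ be admissible. Along a subsequence, the sum of $w_i/n$ over type $j$ converges to some $\bar w_j>0$. Let $u=\bar F_\epsilon^{-1}(t_n)$, and define $D$ as in the preceding subsection with $\bar F_\epsilon$ in place of $\bar\Phi$. By regular variation and monotonicity, $z_n\to z$ implies
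\[
D(uz_n)/t_n\to g(z):=\sum_j\bar w_j\ip{\ell_j}{z}_+^{-\alpha_\epsilon}\in(0,\infty].
\]
Fix $s>0$. For small $\eta$ and large $n$, the event $D(W)\le st_n$ implies $|W|>\eta u$. Given $|W|>\eta u$, the continuous mapping theorem shows that $D(W)/t_n$ converges in law to $(\eta R)^{-\alpha_\epsilon}g(\Theta)$. This limit has no atom at $s$, and $g$ is bounded away from zero on the unit sphere. For small $\eta$ we conclude that
\[
\frac{G_n^w(st_n)}{\bP(|W|>u)}\to\eta^{-\alpha_Z}\,\bP\bigl((\eta R)^{-\alpha_\epsilon}g(\Theta)\le s\bigr)=s^c\,\bE[g(\Theta)^{-c}]\in(0,\infty).
\]
This gives (R1). It also gives (R2), because $u$ grows at most polynomially and $|W|$ has a regularly varying tail. Condition (R3) holds since $\max_iq_i\le KD(W)$. The formula for $\cE_n$ follows from \eqref{eq:gamma} on taking $w_i=C_i$ and $t_n=1/n$.\qed

\subsection{Proof of Theorem \ref{thm:gibbs}}
Let $\mathcal G$ be generated by $Z$, $X$ and $(U_i)_{i\in\mathcal A_n}$. By \eqref{eq:change}, the conditional law has density $\tE[R_n\mid\mathcal G]/\tE R_n$ with respect to $\tP$ on $\mathcal G$. By \eqref{eq:factor} and Theorem~\ref{thm:factor}, $\tE R_n\to1$ and $N_n/\sqrt n\to0$ in $\tP$-probability.

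Given $\mathcal G$, apply Lemma~\ref{lem:local} to $S=\sum_{i\notin\mathcal A_n}U_iX_i$ and $a=nx-\sum_{i\in\mathcal A_n}U_iX_i$. In $\tP$-probability, the number of summands is $n(1+o(1))$ and the conditional variance is $n\sigma^2(1+o(1))$. Furthermore,
\[
a-\tE[S\mid\mathcal G]=V_n-\sum_{i\in\mathcal A_n}X_i\bigl(U_i-\Lambda_i'(\theta)\bigr).
\]
The last sum has second moment $O(|\mathcal A_n|)=o(n)$ under $\tP$, so the right side is $o(\sqrt n)$ in probability. Hence $\tE[R_n\mid\mathcal G]\to1$ in $\tP$-probability. Scheff\'e's lemma proves part 1.

It now suffices to prove parts 2 and 3 under $\tP$. With $T=\sum_iC_iq_i$, Lemma~\ref{lem:abel} gives, for $s\ge0$,
\[
\tE e^{-sT}=\frac{\bE[e^{-sT}\Pi]}{\bE\Pi}\to\frac{\int e^{-(1+s)t}\omega_c(dt)}{\int e^{-t}\omega_c(dt)}=(1+s)^{-c}.
\]
In the setting of part 3, \eqref{eq:pgf} gives, for $s\in[0,1]$,
\[
\tE s^{N_n}=\frac{\bE\prod_i\bigl(1-(1-s/\lambda_1(\theta))q_i\bigr)}{\bE\prod_i(1-C_1q_i)}\to\Bigl(\frac{1-1/\lambda}{1-s/\lambda}\Bigr)^c .
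\]
These are the transforms of the stated limit laws.\qed

\section{Concluding Remarks}\label{sec:end}
Under (L) and (R), the dependence among defaults enters the loss asymptotics only through the lower tail of a weighted average of the survival probabilities. The index of that tail determines the shape of the transition across the critical window and the Gamma constant in the large deviation range. For identically distributed losses it also determines, together with the tilt, the law of the number of survivors.

\emph{Extensions.} Joint exceedances need no new argument. In the setting of Proposition~\ref{prop:types}, suppose that the average loss of each type must exceed its own fixed level, with tilt $\theta^{(j)}\in(0,\theta_1)$. The types are independent given $X$, so \eqref{eq:pointwise} applies to each of them. The joint probability is then equivalent to the product of the $m$ Bahadur--Rao terms and $\bE\prod_j(1-C_jq_j)^{n_j}$, with $C_j=1-1/\lambda_j(\theta^{(j)})$. The last factor is given by Proposition~\ref{prop:types} with $\chi_j=\varrho_jC_j$.

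We have not treated lattice losses, Gaussian loadings whose convex hull contains the origin, or rates of convergence. Without (G2), Theorem~\ref{thm:gauss} gives the factorization but does not identify an index.

\appendix
\section{Appendix}\label{app}
\subsection{Proof of Lemma \ref{lem:local}}
We follow Esseen's argument; see \citet[Chapter XVI]{Fel}. Let $F$ be the distribution function of $(S-\bE S)/s_k$, and let $\kappa_3=O(k^{-1/2})$ be its third cumulant. Put $F_1(s)=\Phi(s)+\frac16\kappa_3(1-s^2)\varphi(s)$, whose Fourier--Stieltjes transform is $\hat F_1(t)=e^{-t^2/2}(1+\frac16\kappa_3(it)^3)$. All constants below depend only on $\mathcal U'$ and $\theta_1$.

Fourth moments are bounded and $s_k\asymp\sqrt k$. So for a small $\eta>0$ and $|t|\le\eta\sqrt k$ we have $\log\hat F(t)=-\frac12t^2+\frac16\kappa_3(it)^3+O(t^4/k)$, and therefore
\[
|\hat F(t)-\hat F_1(t)|\le Kk^{-1}(t^4+t^6)e^{-t^2/4}.
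\]
For fixed $M$ and $\eta\sqrt k\le|t|\le M\sqrt k$, both transforms are exponentially small in $k$, by \eqref{eq:cf}. The smoothing inequality gives
\[
\sup|F-F_1|\le\frac1\pi\int_{|t|\le M\sqrt k}\frac{|\hat F(t)-\hat F_1(t)|}{|t|}\,dt+\frac{24\sup|F_1'|}{\pi M\sqrt k}.
\]
Since $M$ is arbitrary, $\sup|F-F_1|=o(k^{-1/2})$, uniformly over the laws of the summands.

Put $s_0=(a-\bE S)/s_k$ and $\rho=\theta s_k$. We must estimate $\int_{[s_0,\infty)}\rho e^{-\rho(s-s_0)}dF(s)$. The integrand, extended by zero, has total variation $2\rho\le K\sqrt k$. Replacing $F$ by $F_1$ thus changes the integral by $o(1)$. Replacing $F_1'$ by $\varphi$ changes it by $O(k^{-1/2})$. Since $\varphi$ is Lipschitz, what remains is $\varphi(s_0)+O(1/\rho)$.\qed

\subsection{Proof of Lemma \ref{lem:abel}}
For any $s_n\in[1,\log^2n]$, the sequence $(w,s_nt_n)$ is admissible. By (R1), for large $n$ we therefore have $\bP(T\le2s)\le2^{c+1}\bP(T\le s)$ for all $s\in[1,\log^2n]$. Iterating gives $\bP(T\le s)\le(2s)^{c+1}G$ in this range. By (R2), $e^{-\varepsilon\log^2n}=o(G)$. Hence, for $M\ge1$,
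\[
\bE[e^{-\varepsilon T};T>M]\le\int_M^\infty\varepsilon e^{-\varepsilon s}\,\bP(T\le s)\,ds\le G\int_M^\infty\varepsilon e^{-\varepsilon s}(2s)^{c+1}ds+o(G),
\]
which proves (i). By (R1), the measures $G^{-1}\bP(T\in\cdot\,)$ converge weakly to $\omega_c$ on each interval $[0,M]$. Together with (i), this proves (ii).

For (iii), comparing the two products factor by factor gives
\[
0\le e^{-T}-\Pi\le\sum_i(g_iq_i)^2\le T\max_iq_i .
\]
By (R3) for $(w,Mt_n)$ and by (R1), the expectation of the right side over $\{T\le M\}$ is $o(G)$. On $\{T>M\}$ we use $e^{-T}-\Pi\le e^{-T}$ and (i). Finally, $\int e^{-s}\omega_c(ds)=\Gamma(1+c)$.\qed

\end{document}
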